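\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,url}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\I}{\mathsf{I}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\ob}[1]{\langle #1\rangle}

\begin{document}

\title{First-Order Degrees of Freedom of the Many-Relay Diamond MIMO Channel with Local CSI, for Every Coherence Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a primitive Gaussian diamond channel in which an $M$-antenna source of power $P$ reaches $K$ relays over Rayleigh block fading with coherence time $T$. Relay $k$ has $N_k$ antennas, knows its own channel, and has a link of rate $c_k\log P$ to a destination without channel state information (CSI). We ask how much of these links must be spent on CSI when the code and the relay operations are arbitrary. Forwarding quantized channel coefficients with the signal achieves $d^*$ degrees of freedom, where $d^*$ is the largest $x\le M$ with $x\le\sum_k\min\{N_k,c_k/(1+x/T)\}$. We prove that the optimal number $d$ satisfies $d\le d^*+\kappa(d^2\sum_kN_k^2)^{2/7}$ for an absolute constant $\kappa$. For a bounded number of antennas per relay, the error is $O(K^{6/7})$, uniformly in $M$, $T$ and the link rates. Forwarding CSI is then optimal to first order whenever $d$ grows linearly with $K$. For networks of any size, we also determine exactly which link rates support the full multiplexing gain.
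\end{abstract}

\section{Introduction}

In a centralized radio access network, the radio units pass digital descriptions of their received signals to one processor, which does the decoding. With a single transmitter and noiseless fronthaul links of finite rate, the uplink is a primitive diamond relay channel. For relays that do not know the codebook, this leads to the distributed information bottleneck problem \cite{sanderovich,aguerri}. If the destination knows the channel, compression at the relays comes within a gap of the cut-set bound that does not grow with the signal-to-noise ratio (SNR) \cite{kolte}.

Under fading, however, the channel state information (CSI) is acquired at the relays, and it can reach the destination only over the links that carry the data. Kang \emph{et al.} \cite{kang} designed schemes that compress both, and \cite{xu1,xu2} studied the corresponding bottleneck problems. Song \emph{et al.} \cite{song} treated a MIMO diamond channel with two relays. They pointed out that the number of transmit antennas can be comparable to the coherence time, and asked whether local processing can reduce the cost of sending the pilots over the fronthaul. They left open the case of relays with fewer antennas than the source. The upper bounds in \cite{xu1,xu2,song} reveal the CSI to the destination, so they cannot detect this cost. The converses in \cite{wu,gunduz} improve on the cut-set bound by using the fact that a relay message contains randomness unrelated to the codeword. We start from the same fact. We know of no published bound which shows, for block fading and arbitrary codes, that this randomness must grow like the logarithm of the SNR.

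This paper answers the question of \cite{song} at high SNR for networks of many small relays. If $d$ streams are sent and the relays forward their channel coefficients, then about $d^2$ coefficients cross the fronthaul in each coherence block. We show that no code can avoid more than a vanishing fraction of this overhead when $d\to\infty$ and $\sum_kN_k^2=o(d^{3/2})$, where $N_k$ is the number of antennas of relay $k$. This holds for every coherence time. The source may use any space-time code, and the relays may know the codebook and decode or compute anything they like. For networks of any size, we find the exact link rates needed for the full multiplexing gain.

The main difficulty comes from the coherence time $T$. The standard tool for comparing entropies under channel uncertainty is the aligned image set method \cite{dj1}. It assumes that the coefficients at different times have a bounded joint density, which corresponds to $T=1$ \cite{dj2}. For $T>1$, varying one coefficient moves the pair (coefficient, received block) along a line in $\C^{T+1}$. Bounding the overlap of such lines is a problem of Kakeya type. The sharp Kakeya estimates in \cite{wz,openai} concern real dimension three, and we use none of them. We use only an entropy form of the elementary bush argument \cite{bourgain}, whose losses turn out to telescope along a chain of virtual relays. This gives half of the overhead. The other half comes from localizing each relay's channel at a scale chosen by the energy method for projections \cite{kaufman}, and from conditioning on one auxiliary variable shared by all relays.

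\section{Problem Formulation}

The source has $M$ antennas, and relay $k\in\Kc=\{1,\dots,K\}$ has $N_k$ antennas. A code occupies $n$ coherence blocks of $T$ channel uses each. In block $i$, relay $k$ receives
\begin{equation}
Y_{k,i}=H_{k,i}X_i+\Xi_{k,i},\qquad X_i\in\C^{M\times T},\quad H_{k,i}\in\C^{N_k\times M}.
\end{equation}
The entries of all channel matrices $H_{k,i}$ and noise matrices $\Xi_{k,i}$ are independent $\mathcal{CN}(0,1)$ variables. We drop the index $i$ to denote a sequence over the $n$ blocks, and products of sequences are taken block by block. Norms are Frobenius norms, logarithms are binary, and $\Ent$ denotes entropy.

The codeword $X$ is a function of a uniform message of $nTR$ bits, and $\sum_i\E\|X_i\|^2\le nTP$. Relay $k$ sends an arbitrary function $Z_k$ of $(H_k,Y_k)$ with at most $2^{nTC_k}$ values. The destination decodes from $Z_{\Kc}=(Z_1,\dots,Z_K)$ alone. We put $C_k=c_k\log P$ with fixed $c_k\ge0$, denote the capacity by $C(P)$, and define the degrees of freedom (DoF) as
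\begin{equation}
d=\limsup_{P\to\infty}\frac{C(P)}{\log P}.
\end{equation}
The channel of \cite{song} has $K=2$ and $T=1$. Its bottleneck rate is an achievable rate, so our upper bounds apply to it.

If the destination knows the CSI, the DoF equal the cut-set value $d^{\rm inf}=\min\{M,\sum_k\min\{N_k,c_k\}\}$. In particular $d\le d^{\rm inf}$. Define
\begin{equation}\label{dstar}
d^*=\max\Big\{x\in[0,M]:\ x\le\sum_{k\in\Kc}\min\Big\{N_k,\frac{c_k}{1+x/T}\Big\}\Big\},\qquad Q=\sum_{k\in\Kc}N_k^2 .
\end{equation}
Throughout, $\kappa$ denotes an absolute constant whose value may change from line to line.

\begin{theorem}\label{thm:main}
For all $M$, $K$, $T$, $\{N_k\}$ and $\{c_k\}$,
\begin{equation}\label{main}
d^*\le d\le d^*+\kappa\,(Qd^2)^{2/7}.
\end{equation}
Moreover, for every $\Tc\subseteq\Kc$, with $t=\sum_{k\notin\Tc}N_k$,
\begin{equation}\label{maincut}
\sum_{k\in\Tc}c_k\ \ge\ (d-t)+\frac dT\Big(d-t-\kappa\,(Qd^2)^{2/7}\Big).
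\end{equation}
\end{theorem}

The first term in \eqref{maincut} is the cut-set bound, and the second is the cost of CSI. For $\Tc=\Kc$ and $Q=o(d^{3/2})$, this cost is $(1-o(1))d^2/T$. The next result has no unspecified constant and is useful for small networks.

\begin{theorem}\label{thm:finite}
Let $m=\min\{M,\sum_kN_k\}$. For all parameters, the following hold.

(a) We have $d=m$ if and only if
\begin{equation}\label{full}
\sum_{k\in\Kc}\min\Big\{N_k,\frac{c_k}{1+(m-N_k)^+/T}\Big\}\ge m .
\end{equation}

(b) We have $\displaystyle\sum_{k\in\Kc}c_k\ge d+\frac1{2T}\Big(d(d+1)-\sum_{k\in\Kc}N_k(N_k+1)\Big)$.
\end{theorem}

\section{Uninformed Receiver Upper Bounds}

Fix the network parameters. Take a sequence $P\to\infty$ and a code for each $P$, such that $R/\log P\to d$ and the error probability tends to zero. The length $n$ may depend on $P$. Terms $o(1)$ refer to this limit. Constants in $O(\cdot)$ may depend on the network parameters, but not on $n$ or $P$.

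\subsection{Observations and virtual relays}

We use the normalized quantities
\begin{equation}
\I(B|V)=\frac{I(X;B|V)}{nT\log P},\qquad \D(A|V)=\frac{\E\,D(P_{A|V}\,\|\,\gamma)}{n\log P}.
\end{equation}
Here $\gamma$ is the standard complex Gaussian measure on the Euclidean space in which $A$ lies, and this space may depend on $V$. The quantity $\D$ obeys the chain rule for orthogonal decompositions and is invariant under unitary maps determined by $V$. Further conditioning can only increase it. Conditioning on a discrete variable $B$ increases it by at most $\Ent(B)/(n\log P)$.

The CSI carried by the message of relay $k$ is measured by
\[
\beta_k=\D(H_k|X,Z_k)=\frac{I(H_k;Z_k|X)}{n\log P}.
\]
Fano's inequality and $\Ent(Z_k)\ge I(X;Z_k)+I(H_k;Z_k|X)$ give
\begin{equation}\label{basic}
\I(Z_\Kc)\ge d-o(1),\qquad c_k\ge\I(Z_k)+\beta_k/T .
\end{equation}
Our task is to bound the $\beta_k$ from below.

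A \emph{channel sequence} is a random sequence $A$ of $n$ matrices with $M$ columns and $\sum_i\E\|A_i\|^2=O(n)$. It may depend on $X$. Its \emph{observation} is $\ob A=(A,AX+\Xi)$, where $\Xi$ is new standard Gaussian noise. These noises are independent of one another and of $X$, the messages, and all channel sequences and auxiliary variables constructed below. Two rules will be used repeatedly.

\emph{Rule 1.} By the chain rule,
\begin{equation}\label{sym}
\I(B|V)-\I(B|B',V)=\I(B'|V)-\I(B'|B,V).
\end{equation}
If $B$ and $B'$ are independent given $(X,V)$, both sides equal $I(B;B'|V)/(nT\log P)$. In that case conditioning on $B'$ can only reduce $\I(B|V)$.

\emph{Rule 2.} Suppose that $V$ contains $\ob A$, determines a sequence of matrices $\Gamma$ that is independent of the observation noises, and does not involve the noise of $\ob{\Gamma A}$. Then
\begin{equation}\label{lin}
\I(\ob{\Gamma A}|V)\le\frac1{n\log P}\sum_i\E\log\det(I+\Gamma_i\Gamma_i^H).
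\end{equation}
To see this, subtract $\Gamma$ times the output in $\ob A$ from the output in $\ob{\Gamma A}$. Given $\Gamma$, the remainder has independent Gaussian columns with covariance $I+\Gamma_i\Gamma_i^H$, and this bounds the conditional differential entropy of the output. When the right side of \eqref{lin} is $o(1)$, we call $\ob{\Gamma A}$ \emph{negligible} given $V$. By the chain rule, it can then be inserted or deleted next to $V$ at a cost of $o(1)$.

Let $g=(g^1,g^2,\dots)$ be independent Rayleigh channel sequences with one row each, independent of everything else. They represent single-antenna virtual relays. Put
\begin{equation}
S_j=(\ob{g^1},\dots,\ob{g^j}),\qquad \phi_j=\I(S_j),\qquad \lambda_j=\phi_j-\phi_{j-1}.
\end{equation}
Rule 1 shows that $\lambda_j$ is nonincreasing. The power constraint gives $\lambda_1\le1+o(1)$, and the code rate gives $\phi_j\le d+o(1)$. The observations of any $j$ actual antennas have the same joint law with $X$ as $S_j$. Rule 2 with $\Gamma=I$, applied to $(H_k,Y_k)$, gives
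\begin{equation}\label{func}
\I(Z_k|\ob{H_k},V)=o(1)
\end{equation}
whenever $V$ consists of virtual observations and variables drawn from $X$ alone.

For $0\le j\le M$, let $\Pi_j$ project the rows in each block onto the orthogonal complement of $g^1,\dots,g^j$. If $(X,A,V)$ is independent of $g$, define
\begin{equation}\label{rho}
\rho_j(A|V)=\D(A\Pi_{j-1}|X,V,g)-\D(A\Pi_j|X,V,g)\ \ge0 .
\end{equation}
These numbers sum to $\D(A|X,V)$. In particular, $\rho_{k,j}=\rho_j(H_k|Z_k)$ splits $\beta_k$ into $M$ levels.

\begin{lemma}\label{lem:two}
Let $A$ be a channel sequence with $N$ rows. Let $V$ determine a sequence $\delta$ of Hermitian $N\times N$ matrices with $0\prec\delta\preceq I$, and let $\delta_\nu$ be the sequence of their $\nu$-th eigenvalues. Suppose that $(X,A,V)$ is independent of the channels and noises of the virtual relays, that $1\le j\le M$, and that $\rho_j(A|V)=O(1)$. Then
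\begin{equation}\label{two}
\I(\ob{\delta A}|V,S_{j-1})\ \ge\ \sum_{\nu=1}^N\I(\ob{\delta_\nu g^j}|V,S_{j-1},\ob{\delta A})-\rho_j(A|V)-o(1).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:two}.
\end{proof}

\subsection{The converse for Theorem \ref{thm:finite}}

Apply Lemma \ref{lem:two} with $A=H_k$, $V=Z_k$, $\delta=I$ and $N=N_k$. By \eqref{func}, up to $o(1)$, the left side of \eqref{two} is $\phi_{j-1+N}-\phi_{j-1}-\I(Z_k|S_{j-1})$, and the sum on the right is $N\lambda_{j+N}$. Hence
\begin{equation}\label{level}
\I(Z_k|S_{j-1})\le\rho_{k,j}+\sum_{l=0}^{N-1}(\lambda_{j+l}-\lambda_{j+N})+o(1).
\end{equation}
When we sum over $1\le j\le M$, the differences telescope to at most $N(N+1)/2+o(1)$. The messages are independent given $X$, so Rule 1 and \eqref{basic} give $\sum_k\I(Z_k|S_j)\ge(d-j)^+-o(1)$. Since $d\le M$, we have $\sum_{j=0}^{M-1}(d-j)^+\ge d(d+1)/2$. It follows that
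\[
\sum_k\beta_k\ge\frac{d(d+1)}2-\sum_k\frac{N_k(N_k+1)}2-o(1).
\]
Together with \eqref{basic}, this proves (b).

For (a), suppose that $d=m$. Then $\phi_m\ge m-o(1)$. If $m=\sum_kN_k$, this is data processing. If $m=M$, it holds because all actual observations are negligible given $S_M$ and their channel matrices. Thus $\lambda_j=1+o(1)$ for $j\le m$. For $j\le m-N$, Rule 1 now gives
\[
\I(Z_k)-\I(Z_k|S_{j-1})\le\phi_{j-1}-\I(S_{j-1}|H_k,Y_k)=\phi_{j-1}+\phi_N-\phi_{j-1+N}=o(1),
\]
and \eqref{level} becomes $\I(Z_k)\le\rho_{k,j}+o(1)$. Therefore $\beta_k\ge(m-N_k)^+\I(Z_k)-o(1)$. By \eqref{basic} and $\I(Z_k)\le N_k+o(1)$, the $k$-th term in \eqref{full} is at least $\I(Z_k)-o(1)$. Summing over $k$ proves that \eqref{full} is necessary.

\subsection{The converse for Theorem \ref{thm:main}}

The preceding argument charges level $j$ only for the $d-j$ streams that $j$ virtual relays miss. Forwarding CSI pays for all $d$ streams at each level, which is twice as much in total. To close the gap, we replace $S_j$ by a variable that contains, roughly, only what \emph{every} typical set of $j$ antennas can learn. The following extremal choice enforces a strong data processing inequality of the kind studied in \cite{agkn}.

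\begin{lemma}\label{lem:U}
For every integer $J\ge1$ and every $\Lambda\ge2$, there is a variable $U_J$, drawn from $X$ independently of everything else, such that
\begin{equation}\label{U}
\I(U_J|S_J)\le\frac{2J}\Lambda+o(1),\qquad \I(B|U_J)\le\Lambda\,\I(B|S_J)+o(1).
\end{equation}
The second inequality holds for every $B$ such that $B$, $U_J$ and $S_J$ are independent given $X$.
\end{lemma}
\begin{proof}
Since $X$ takes finitely many values, $\I(U)-\Lambda\I(U|S_J)$ is bounded over all channels from $X$ to $U$. Choose $U_J$ within $1/\log P$ of the supremum. Comparison with $(U_J,B)$ gives $\I(B|U_J)\le\Lambda\I(B|U_J,S_J)+o(1)$, and Rule 1 removes $U_J$ on the right. Comparison with a constant gives
\[
\Lambda\I(U_J|S_J)\le\I(U_J)+o(1)\le J+\I(U_J|S_J)+o(1).\qedhere
\]
\end{proof}

The next lemma is the main step. The same variable $U_J$ serves all relays.

\begin{lemma}\label{lem:key}
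Let $\Delta\ge1$ and $J$ be integers with $2\Delta\le J<M$, and put
\[
\bar\rho_{k,J}=\frac1\Delta\sum_{j=J-2\Delta+1}^{J-\Delta}\rho_{k,j}.
\]
Then, for every $k$ and all sufficiently large $P$,
\begin{equation}\label{key}
\I(Z_k|U_J,S_\Delta)\le\bar\rho_{k,J}+\kappa\Lambda N_k^2/\sqrt\Delta .
\end{equation}
\end{lemma}
\begin{proof}
See Appendices \ref{app:scale} and \ref{app:key}.
\end{proof}

We now prove \eqref{maincut}. By \eqref{basic} and Rule 1, $\sum_{k\in\Tc}\I(Z_k)\ge d-t-o(1)$. This settles the case $d\le1$, in which $d\le(Qd^2)^{2/7}$. For $d>1$, put
\begin{equation}
\Delta=\lceil(Qd^2)^{2/7}\rceil\le2(Qd^2)^{2/7},\qquad\Lambda=d^2/\Delta^2,\qquad s=t+\Delta,\qquad J_1=4\lceil d\rceil .
\end{equation}
By \eqref{basic}, it suffices to show that
\begin{equation}\label{goal}
\sum_{k\in\Tc}\beta_k\ge d(d-t)-\kappa d\Delta
\end{equation}
for large $P$. This is trivial unless $2\Delta\le d$ and $s\le d$, so we assume both. In particular $\Lambda\ge2$. We may also assume $M>J_1$. Indeed, adding silent transmit antennas whose coefficients the relays ignore changes neither the performance of the code nor the $\beta_k$.

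Fix $J$ with $2\Delta\le J\le J_1$. Reveal $U_J$, $S_\Delta$ and the observations of the relays outside $\Tc$ to the destination. With $f(l)=\I(U_J,S_l)$, Rule 1 gives
\begin{equation}\label{reveal}
d\le f(s)+\sum_{k\in\Tc}\I(Z_k|U_J,S_\Delta)+o(1).
\end{equation}
By Rule 1, $f$ is concave. Also $f(l)\ge\phi_l$ for all $l$, and \eqref{U} gives $f(l)\le\phi_l+2J/\Lambda+o(1)$ for $l\ge J$. If $s<J$, concavity gives
\[
f(s)\le f(J)-(J-s)\frac{f(J+\Delta)-f(J)}\Delta .
\]
Put $\psi_l=d-\phi_l$, and for every $J\ge1$ define
\begin{equation}
b_J=\begin{cases}\psi_s,&J\le s,\\[2pt] \psi_J+(J-s)(\psi_J-\psi_{J+\Delta})/\Delta,&J>s.\end{cases}
\end{equation}
In both cases $d-f(s)\ge b_J-(2J/\Lambda)(1+J/\Delta)-o(1)$. Our choice of parameters gives $(2J/\Lambda)(1+J/\Delta)\le\kappa\Delta$ and $\Lambda Q/\sqrt\Delta\le\Delta$. Hence \eqref{key} and \eqref{reveal} imply
\begin{equation}\label{perlevel}
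\sum_{k\in\Tc}\bar\rho_{k,J}\ge b_J-\kappa\Delta,\qquad 2\Delta\le J\le J_1 .
\end{equation}

It remains to sum the $b_J$. The sequence $\psi_l$ is convex and nonincreasing, and $\psi_l\ge(d-l)^+-o(1)$. In $\sum_{J=s+1}^{J_1}b_J$, the coefficient of $\psi_l$ is nonnegative for $l<s+\Delta$ and equals $2$ for $s+\Delta\le l\le J_1$. The coefficients for $l>J_1$ are nonpositive and sum to at least $-J_1$. By monotonicity, the terms with $J_1/2<l\le J_1$ outweigh them, up to $o(1)$. Therefore
\[
\sum_{J=1}^{J_1}b_J\ge s(d-s)+2\sum_{l\ge s+\Delta}(d-l)^+-o(1)\ge d(d-s)-2d\Delta-o(1).
\]
Convexity gives $b_J\le\psi_s\le d$, so omitting the terms with $J<2\Delta$ costs at most $2d\Delta$. Finally, $\sum_J\bar\rho_{k,J}\le\beta_k$. Summing \eqref{perlevel} proves \eqref{goal}, and hence \eqref{maincut}.

To deduce the upper bound in \eqref{main}, let $x=d-\kappa(Qd^2)^{2/7}$ with the constant of \eqref{maincut}. We may assume $x>0$. Take $\Tc=\{k:c_k<N_k(1+d/T)\}$. Then \eqref{maincut} gives $\sum_{k\in\Tc}c_k\ge(x-t)(1+d/T)$, that is,
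\[
x\le\sum_{k\in\Kc}\min\Big\{N_k,\frac{c_k}{1+d/T}\Big\}.
\]
Since $x\le d\le M$ in the original network, $x$ is feasible in \eqref{dstar}. Thus $x\le d^*$.

\section{Achievable Scheme}

The scheme inverts as much of the channel as possible at each relay, and forwards the remaining coefficients with the signal. It is a simple member of the families in \cite{kang,song}, and the relays need not know the codebook.

\subsection{Partial channel inversion}

\begin{lemma}\label{lem:ach}
Let $a_k\le N_k$ be nonnegative integers with sum $u$, where $1\le u\le M$. The rate $u\log P-O(1)$ is achievable with link rates
\[
a_k\big[(1+(u-N_k)^+/T)\log P+O(1)\big].
\]
\end{lemma}
\begin{proof}
We describe one block. Let $q=\lfloor\sqrt{P/(2u)}\rfloor$. The source uses $u$ antennas, and all real and imaginary parts of $X\in\C^{u\times T}$ are independent and uniform on $\{0,\dots,q-1\}$. Partition the $u$ streams into sets $\mathcal I_k$ of sizes $a_k$. Relay $k$ uses $\min\{N_k,u\}$ antennas and a fixed set of equally many pivot columns that includes $\mathcal I_k$. It multiplies its signal by the inverse of the pivot submatrix and keeps the rows indexed by $\mathcal I_k$.

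Stacking the retained rows gives $\tilde Y=GX+\tilde\Xi$. A row of $G$ from relay $k$ has only $(u-N_k)^+$ random entries. The determinant of $G$ is a rational function of the channel coefficients. It is not identically zero, because $G=I$ when all nonpivot coefficients vanish. The logarithm of the modulus of a nonzero polynomial in Gaussian variables is integrable. Hence $\|G\|$, $\|G^{-1}\|$ and $\|\tilde\Xi\|$ have finite logarithmic moments.

Each relay sends its rows of $\hat Y=\lfloor\tilde Y\rfloor$ and $\hat G=\lfloor qG\rfloor/q$, where real and imaginary parts are rounded separately. For a complex variable $\xi$,
\[
\Ent(\lfloor q\xi\rfloor)\le2\log q+\Ent(\lfloor\xi\rfloor)\le\log P+O\big(1+\E\log(1+|\xi|)\big).
\]
Lossless compression across blocks therefore meets the stated link rates.

Let $r=\lceil1+\|G^{-1}\|+\|\hat Y-\hat GX\|\rceil$. Then $\E\log r$ and $\Ent(r)$ are $O(1)$. If $q\le4ur$, then $X$ has at most $(4ur)^{2uT}$ possible values. Otherwise $\|\hat G-G\|\le1/(2r)$, so $\|\hat G^{-1}\|\le2r$ and $X$ lies within $2r^2$ of $\hat G^{-1}\hat Y$. Thus $\Ent(X|\hat G,\hat Y)=O(1)$. Random coding across blocks achieves $I(X;\hat G,\hat Y)/T=u\log P-O(1)$.
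\end{proof}

\subsection{Time sharing}

Let $x_k\in[0,N_k]$ have sum $x\le M$. Divide $[0,x)$ into consecutive intervals of lengths $x_k$. For $\omega\in[0,1)$, let $a_k(\omega)$ count the points of $\omega+\mathbb Z$ in the $k$-th interval. Then $a_k(\omega)\le N_k$, its average over $\omega$ is $x_k$, and $\sum_ka_k(\omega)\le\lceil x\rceil\le M$. Time sharing over $\omega$ in Lemma \ref{lem:ach} achieves $x$ DoF whenever
\begin{equation}\label{ts}
c_k\ge x_k\big(1+(\lceil x\rceil-N_k)^+/T\big),\qquad k\in\Kc .
\end{equation}
The $O(1)$ terms are absorbed by leaving a vanishing fraction of the blocks idle. Since $(\lceil x\rceil-N_k)^+\le x$, taking $x=d^*$ completes the proof of Theorem \ref{thm:main}. Taking $x=m$ shows that \eqref{full} is sufficient and completes the proof of Theorem \ref{thm:finite}.

\section{Numerical Results}

We first evaluate Theorem \ref{thm:main} when the number of antennas is comparable to the coherence time. Fix $N_k=N$ and $c_k=c$, and let $K\to\infty$ with $M/K\to\mu$ and $T/K\to\tau\in(0,\infty)$. The error in \eqref{main} is $O(K^{6/7})$, so
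\begin{equation}\label{limit}
\frac dK\ \longrightarrow\ \min\Big\{\mu,\ N,\ \frac{\sqrt{\tau^2+4c\tau}-\tau}2\Big\}.
\end{equation}
An informed destination would obtain $\min\{\mu,N,c\}$. Table \ref{tab} shows that the informed receiver bound can exceed the true DoF by a constant factor.

\begin{table}[h]
\centering
\caption{Limiting DoF per relay for $N=4$, $c=2$ and $\mu\ge2$}\label{tab}
\begin{tabular}{c|cccccc}
$T/K$&0.5&1&2&4&8&16\\ \hline
$d/K$&0.78&1.00&1.24&1.46&1.66&1.80\\
$d/d^{\rm inf}$&0.39&0.50&0.62&0.73&0.83&0.90
\end{tabular}
\end{table}

For a finite example, take $T=168$, $M=64$, and $16$ relays with four antennas each. By Theorem \ref{thm:finite}(a), all $64$ streams are supported exactly when every $c_k\ge38/7\approx5.43$. An informed destination needs only $c_k\ge4$. For $48$ streams, Theorem \ref{thm:finite}(b) requires $\sum_kc_k\ge54.0$, and equal links with $\sum_kc_k=60.6$ suffice by \eqref{ts}.

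In the case left open in \cite{song}, the source has two antennas and each of two relays has one. Two DoF are then achievable exactly when $c_1,c_2\ge1+1/T$. For $T=1$, this is twice what the informed receiver bound requires.

\section{Conclusions}

We have bounded the DoF of the Rayleigh block-fading diamond channel with local CSI, for arbitrary codes and every coherence time. With a bounded number of antennas per relay, forwarding quantized channel coefficients comes within $O(K^{6/7})$ of the optimum. At the full multiplexing gain, forwarding the coefficients that remain after partial channel inversion is exactly optimal for every network size.

The exponent $2/7$ and the constant in Theorem \ref{thm:main} have not been optimized, and that theorem is informative only for large networks. We have not determined the exact DoF of a general small network below full multiplexing, and we make no claim at finite SNR.

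\appendices

\section{Proof of Lemma \ref{lem:two}}\label{app:two}

The idea is that two observations whose channels differ in a single direction reveal the observation in that direction.

A unitary change of the rows, determined by $V$, affects neither $\I$ nor $\rho_j$. We may therefore take $\delta$ diagonal. In each block, let $e$ be the unit vector along $g^j\Pi_{j-1}$. Row $\nu$ of $A\Pi_{j-1}$ has the form
\[
a_\nu=\tau_\nu e+(\text{row $\nu$ of }A\Pi_j),\qquad \tau_\nu\in\C^n .
\]
Put
\[
V_\nu=(V,\ S_{j-1},\ g^j,\ A\Pi_j,\ \ob{\delta_1a_1},\dots,\ob{\delta_{\nu-1}a_{\nu-1}}).
\]
Given $X$ and the channels, the outputs in $V_\nu$ reveal only independent noise. The chain rule therefore gives
\begin{equation}\label{a1}
\sum_\nu\D(\tau_\nu|X,V_\nu)=\rho_j(A|V).
\end{equation}

Each $\delta_\nu a_\nu$ is a row of $\delta A$ minus a linear combination of $g^1,\dots,g^{j-1}$. The pseudoinverse of a Gaussian matrix has a finite logarithmic moment, so $\ob{\delta_\nu a_\nu}$ is negligible given $(V,S_{j-1},\ob{\delta A})$. Moreover, $g^j$ is independent of these variables and $X$, and $A\Pi_j$ is a function of $(\delta A,V,g^j)$. Hence
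\begin{equation}\label{a2}
\I(\ob{\delta A}|V,S_{j-1})\ge\sum_\nu\I(\ob{\delta_\nu a_\nu}|V_\nu)-o(1).
\end{equation}

Let $\tau'_\nu$ be a conditionally independent copy of $\tau_\nu$ given $(X,V_\nu)$, and define $a'_\nu$ accordingly. By Rule 1,
\begin{equation}\label{a3}
\I(\ob{\delta_\nu a_\nu}|V_\nu)=\I(\ob{\delta_\nu a'_\nu}|V_\nu)\ge\I(\ob{\delta_\nu a'_\nu}|V_{\nu+1}).
\end{equation}
In each block $\tau_\nu\ne\tau'_\nu$ almost surely, because \eqref{a1} is finite, and
\[
\delta_\nu g^j=\frac{\|g^j\Pi_{j-1}\|}{\tau_\nu-\tau'_\nu}\,(\delta_\nu a_\nu-\delta_\nu a'_\nu)+\delta_\nu g^j(I-\Pi_{j-1}).
\]
The last term is a combination of $g^1,\dots,g^{j-1}$. Rule 2 thus gives
\begin{equation}\label{a4}
\I(\ob{\delta_\nu g^j}|V_{\nu+1})\le\I(\ob{\delta_\nu a'_\nu}|V_{\nu+1})+\eta_\nu+o(1),
\end{equation}
where
\[
\eta_\nu=\frac1{n\log P}\sum_i\E\log\max\{1,|\tau_{\nu,i}-\tau'_{\nu,i}|^{-2}\}.
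\]

For $\xi\sim\mathcal{CN}(0,1)$, $z\in\C$ and $0<\alpha<1$, we have $\E\max\{1,|z-\xi|^{-2}\}^{1-\alpha}\le1+1/\alpha$. Apply the variational inequality $\E_\mu f\le D(\mu\|\gamma)+\log\E_\gamma2^f$ to the law $\mu$ of $\tau'_\nu$ given $(X,V_\nu,\tau_\nu)$. This yields
\[
(1-\alpha)\eta_\nu\le\D(\tau_\nu|X,V_\nu)+\frac{\log(1+1/\alpha)}{\log P}.
\]
With $\alpha=1/\log P$, \eqref{a1} gives $\sum_\nu\eta_\nu\le\rho_j(A|V)+o(1)$.

Finally, by Rule 1, the left side of \eqref{a4} can only decrease if we also condition on $\ob{\delta A}$. After the negligible observations are deleted, it becomes the $\nu$-th term in \eqref{two}. Combining \eqref{a2}--\eqref{a4} proves the lemma. \hfill$\square$

\section{Choice of a Scale}\label{app:scale}

Fix a relay and write $H,Z,N,\bar\rho$ for $H_k,Z_k,N_k,\bar\rho_{k,J}$. Put
\[
j=J-\Delta,\qquad\varepsilon=N^2/\sqrt\Delta .
\]
The left side of \eqref{key} is at most $N+o(1)$. Lemma \ref{lem:key} is therefore trivial unless
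\begin{equation}\label{nontrivial}
\Delta\ge8N^2,\qquad\bar\rho\le N,
\end{equation}
which we assume in this appendix and the next. Then $\varepsilon\le N/2$, $N^3\le\varepsilon\Delta$ and $j\ge\Delta>2N^2$. We take $P$ large enough that terms $o(1)$ are absorbed into $\kappa\varepsilon$.

Let $W$ be an $N$-row Rayleigh sequence independent of everything else. For a sequence of Hermitian matrices $0\prec\delta\preceq I$, put $\bar\delta=(I-\delta^2)^{1/2}$ and
\begin{equation}\label{rot}
H^0=\bar\delta H+\delta W,\qquad A=\delta H-\bar\delta W,\qquad \sigma=\frac1{n\log P}\sum_i\E\log\det\delta_i^{-2}.
\end{equation}
In this appendix, subscripts on $\delta$ index blocks. Given $\delta$, the map $(H,W)\mapsto(H^0,A)$ is unitary, and $H=\bar\delta H^0+\delta A$. Thus $H^0$ describes the channel at scale $\delta$, and $A$ is the remaining detail. We choose a scale below which the message says little about the channel beyond level $j$.

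\begin{lemma}\label{lem:scale}
There is a countably valued function $\delta$ of $(X,Z,H)$ such that
\begin{align}
\sigma&\le\bar\rho+\kappa\varepsilon,\label{s1}\\
\D(A\Pi_j|X,Z,\delta,H^0,g)&\le\kappa\varepsilon\Delta,\label{s2}\\
\D(H^0,A|X,\delta)&\le\kappa\varepsilon\Delta,\label{s3}\\
\I(\delta|H,Z,V)&\le\kappa\varepsilon\quad\text{for every }V.\label{s4}
\end{align}
\end{lemma}

\begin{proof}
Write $D_l=\D(H\Pi_l|X,Z,g)$, so that $D_{j-\Delta}-D_j=\Delta\bar\rho$. Let $r_i=\lceil\|H_i\|\rceil$, so that $\Ent(r)=O(n)$. Put
\[
V_0=\begin{cases}(X,Z,r),&T\ge N\sqrt\Delta,\\ (Z,r),&T<N\sqrt\Delta.\end{cases}
\]
Removing $X$ from the conditioning lowers $D_j$ by at most $I(X;H,Z)/(n\log P)\le NT+o(1)$. In the second case $NT\le\varepsilon\Delta$. Hence, in both cases,
\begin{equation}\label{b1}
\D(H\Pi_j|V_0,g)\ge D_j-\varepsilon\Delta-o(1).
\end{equation}
Let $\mu$ be the law of $H$ given $V_0$. It satisfies $\mu\le\gamma/p(V_0)$, where $p$ is the probability mass function of $V_0$.

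\emph{Step 1: an energy bound.} For a uniformly random $j$-dimensional subspace $\mathcal F\subset\C^M$ and a function $\chi\ge0$,
\[
\E\int_{\mathcal F^N}\chi(z)\,dz=c_0\int_{\C^{N\times M}}\chi(z)\det(zz^H)^{-(M-j)}dz,
\]
where $c_0$ depends only on $M,N,j$. This is the Blaschke--Petkantschin formula. To verify it, note that both measures are invariant under unitary maps of $\C^M$, and both give $zz^H$ a density proportional to $\det(zz^H)^{j-N}$.

The density of $H\Pi_j$ given $(V_0,g)$ is the integral of the density of $\mu$ along the span of $g^1,\dots,g^j$. Apply Jensen's inequality over $g$, and then the formula in each block. This gives
\begin{equation}\label{b2}
n\log P\cdot\D(H\Pi_j|V_0,g)\le\E\log\int\prod_i\det(z_iz_i^H)^{-(M-j)}\mu(dH')+O(n),\qquad z=H-H'.
\end{equation}

\emph{Step 2: selecting $\delta$.} Let $\mathcal A$ be the set of Hermitian $N\times N$ matrices $\Omega\succeq I$ with Gaussian integer entries. At most $(2y+1)^{N^2}$ of them have determinant at most $y$. Hence
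\begin{equation}\label{b3}
\sum_{\Omega\in\mathcal A}(\det\Omega)^{-2N^2}<\infty .
\end{equation}
In \eqref{b2} we have $\|z_i\|\le2r_i$. Round the entries of $I+(z_iz_i^H)^{-1}$ to the nearest Gaussian integers, preserving Hermitian symmetry, and add $NI$. The result $\Omega_i\in\mathcal A$ satisfies
\[
\det\Omega_i\ge\det(z_iz_i^H)^{-1},\qquad\|\Omega_i^{1/2}z_i\|^2\le w_i:=N+4(2N+1)r_i^2 .
\]
For $\Omega\in\mathcal A^n$, put $|\Omega|=\prod_i\det\Omega_i$ and
\[
\mathcal B(\Omega)=\{H':\ \|\Omega_i^{1/2}(H_i-H'_i)\|^2\le w_i\text{ for all }i\}.
\]
By \eqref{b3}, the integral in \eqref{b2} is at most
\begin{equation}\label{b4}
\sum_{\Omega\in\mathcal A^n}|\Omega|^{M-j}\mu(\mathcal B(\Omega))\le2^{O(n)}\max_{\Omega\in\mathcal A^n}|\Omega|^{M-j+2N^2}\mu(\mathcal B(\Omega)).
\end{equation}
A volume estimate gives $\mu(\mathcal B(\Omega))\le|\Omega|^{-M}\prod_iw_i^{NM}/p(V_0)$. Since $j>2N^2$, the maximum is attained. Let $\Omega$ be the first maximizer in a fixed enumeration, and put $\delta=\Omega^{-1/2}$. This is a function of $(V_0,H)$. The value at the identity sequence is $1$, so the same volume estimate shows that $\sigma<\infty$. By \eqref{b3} and Gibbs' inequality,
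\begin{equation}\label{b5}
\frac{\Ent(\delta)}{n\log P}\le2N^2\sigma+o(1).
\end{equation}

\emph{Step 3: two bounds on the divergence of $H^0$.} Given $(V_0,\delta)$, let $\mu'$ be the law of $\bar\delta H'+\delta W'$, where $H'\sim\mu$ and $W'\sim\gamma$ are independent. We have $\delta^{-1}(H^0-\bar\delta H')=\bar\delta\,\Omega^{1/2}(H-H')+W$. Restricting the Gaussian convolution to $H'\in\mathcal B(\Omega)$ therefore gives
\[
\frac{d\mu'}{d\gamma}(H^0)\ge|\Omega|^M\mu(\mathcal B(\Omega))\exp\Big(-2\sum_i(w_i+\|W_i\|^2)\Big).
\]
By Gibbs' inequality, the expected logarithm of the left side is at most $n\log P\cdot\D(H^0|V_0,\delta)$. Also $\D(H^0|V_0,\delta)\le\D(H^0|X,Z,\delta)+o(1)$. Together with \eqref{b1}, \eqref{b2} and \eqref{b4}, this yields
\begin{equation}\label{b6}
\D(H^0|X,Z,\delta)\ge D_j+(j-2N^2)\sigma-\varepsilon\Delta-o(1).
\end{equation}

For the opposite bound, fix $0\le l\le j$ and condition on $(X,Z,\delta,g)$. The pair $(H^0,A\Pi_l)$ is a unitary image of $(H\Pi_l,\,H^0(I-\Pi_l),\,W\Pi_l)$. We apply the chain rule for $\D$ to this triple. By \eqref{b5}, the first component contributes at most $D_l+2N^2\sigma+o(1)$. Given also $H$, the second consists of $l$ Gaussian columns with covariance $\delta_i^2$ in block $i$, so it contributes at most $l\sigma+o(1)$. The third is standard Gaussian and independent of the other two. Hence
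\begin{equation}\label{b7}
\D(H^0|X,Z,\delta)+\D(A\Pi_l|X,Z,\delta,H^0,g)\le D_l+(l+2N^2)\sigma+o(1).
\end{equation}

\emph{Step 4: conclusion.} Subtracting \eqref{b6} from \eqref{b7} gives
\begin{equation}\label{b8}
\D(A\Pi_l|X,Z,\delta,H^0,g)+(j-l-4N^2)\sigma\le D_l-D_j+\varepsilon\Delta+o(1).
\end{equation}
For $l=j-\Delta$, this implies $(\Delta-4N^2)\sigma\le\Delta(\bar\rho+\varepsilon)+o(1)$. By \eqref{nontrivial}, $\sigma\le4N$, and so $N^2\sigma\le4\varepsilon\Delta$. Substituting back proves \eqref{s1}. Taking $l=j$ in \eqref{b8} proves \eqref{s2}.

Since $H$ is independent of $X$, we have $\D(H^0,A|X,\delta)=\D(H|X,\delta)\le\Ent(\delta)/(n\log P)$. Thus \eqref{b5} gives \eqref{s3}.

If $T<N\sqrt\Delta$, then $\delta$ is a function of $(H,Z)$, and \eqref{s4} is immediate. Otherwise, \eqref{b5} bounds the left side of \eqref{s4} by $8N^3/T+o(1)\le8\varepsilon+o(1)$.
\end{proof}

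\section{Proof of Lemma \ref{lem:key}}\label{app:key}

We keep the notation of Appendix \ref{app:scale}, except that $\delta_\nu$ again denotes the sequence of $\nu$-th eigenvalues. Put
\[
U=U_J,\qquad F=(\ob H,Z,\delta),\qquad L=(\delta,\ob{H^0}).
\]
For $V=S_i$ or $V=(U,S_i)$, Rule 1, \eqref{func} and \eqref{s4} give
\begin{equation}\label{c1}
\I(F|V)\le N\,\I(\ob{g^{i+1}}|V)+\kappa\varepsilon .
\end{equation}
By \eqref{rot}, both $\ob{H^0}$ and $\ob A$ are negligible given $(F,\ob W)$. Since $W$ is an independent Rayleigh sequence,
\begin{equation}\label{c2}
\I(F,L,\ob A)\le2N+\kappa\varepsilon\le\kappa N .
\end{equation}

\emph{Step 1: $Z$ adds little to $(L,S_J)$.} We show that
\begin{equation}\label{c3}
\I(Z|L,S_J)\le\kappa\varepsilon .
\end{equation}
Let $j\le i<J$, and write $g'=g^{i+1}$. By \eqref{rot} and Rule 2, $\ob{H^0}$ and $\ob{\delta W}$ are interchangeable given $F$. Likewise, $\ob H$ and $\ob{\delta A}$ are interchangeable given $L$. Expanding $\I(F,L|S_i)$ in two orders gives
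\begin{equation}\label{c4}
\I(Z|L,S_i)=\big[\I(F|S_i)-\I(L|S_i)\big]+\big[\I(\ob{\delta W}|F,S_i)-\I(\ob{\delta A}|Z,L,S_i)\big]+o(1).
\end{equation}
Put $p_i=\I(\ob{H^0}|S_i)$ and $q_i=\I(L|F,S_i)$. Both lie in $[0,\kappa N]$ by \eqref{c2} and Rule 1.

For the first bracket, apply Lemma \ref{lem:two} to $H^0$ with identity scale and no side information. This gives
\[
\I(L|S_i)\ge p_i\ge N\,\I(\ob{g'}|S_i,\ob{H^0})-\rho_{i+1}(H^0)-o(1).
\]
By \eqref{c1} and \eqref{sym}, the first bracket is at most $N(p_i-p_{i+1})+\rho_{i+1}(H^0)+\kappa\varepsilon$.

For the second bracket, diagonalize $\delta$ and apply Rule 1 to the independent rows of $W$. Then apply Lemma \ref{lem:two} to $A$ with $V=(Z,L)$. We obtain
\begin{align*}
\I(\ob{\delta W}|F,S_i)&\le\sum_\nu\I(\ob{\delta_\nu g'}|F,S_i),\\
\I(\ob{\delta A}|Z,L,S_i)&\ge\sum_\nu\I(\ob{\delta_\nu g'}|F,L,S_i)-\rho_{i+1}(A|Z,L)-o(1).
\end{align*}
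By \eqref{sym}, the two $\nu$-th terms differ by $q_i-\I(L|F,S_i,\ob{\delta_\nu g'})$. This is at most $q_i-q_{i+1}+o(1)$. Indeed, conditioning also on $\ob{g'}$ reduces the subtracted term and makes $\ob{\delta_\nu g'}$ negligible. The second bracket is therefore at most $N(q_i-q_{i+1})+\rho_{i+1}(A|Z,L)+o(1)$.

Now sum \eqref{c4} over the $\Delta$ values of $i$. The differences telescope to at most $\kappa N^2\le\kappa\varepsilon\Delta$. By \eqref{rho}, \eqref{s3} and \eqref{s2}, the terms $\rho_{i+1}$ also sum to at most $\kappa\varepsilon\Delta$. Each left side is at least $\I(Z|L,S_J)$ by Rule 1. This proves \eqref{c3}.

\emph{Step 2: conditioning on copies of $Z$.} We use conditioning on copies to remove dependence, as in correlation rounding \cite{rt}. Let $\ell=\lceil N/\varepsilon\rceil$. Draw $Z^1,\dots,Z^\ell$ from the law of $Z$ given $(X,\delta,H^0)$, conditionally independently of one another and of everything else. Put $B=(L,Z^1,\dots,Z^\ell)$. By Rule 1, \eqref{c2} and \eqref{c3},
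\[
\I(B,\ob A|S_J)\le\I(L,\ob A)+\ell\,\I(Z|L,S_J)\le\kappa N .
\]
Lemma \ref{lem:U} now gives
\begin{equation}\label{c5}
\I(B,\ob A|U)\le\kappa\Lambda N .
\end{equation}
The variables $Z,Z^1,\dots,Z^\ell$ are i.i.d. given $(X,L,U)$. By Rule 1, each of the $\ell$ increments $\I(Z^l|L,Z^1,\dots,Z^{l-1},U)$ is at least $\I(Z|B,U)$. Their sum is bounded by \eqref{c5}, so
\begin{equation}\label{c6}
\I(Z|B,U)\le\kappa\Lambda\varepsilon .
\end{equation}

\emph{Step 3: the information left in the observation.} Let $0\le i<\Delta$, and write $V_i=(U,S_i)$ and $g'=g^{i+1}$. The sequence $H^0$ is generated from $F$ with independent randomness, so adding it to $F$ gives no information about $X$. The chain rule, Rule 1 and \eqref{c6} then yield
\begin{equation}\label{c7}
\I(F|Z,V_i)\ge\I(\ob H|Z,\delta,H^0,V_i)\ge\I(\ob H|Z,B,V_i)\ge\I(\ob H|B,V_i)-\kappa\Lambda\varepsilon .
\end{equation}
Next, $A=\delta^{-1}H-\delta^{-1}\bar\delta H^0$. The coefficient matrix $\Gamma=(\delta^{-1},-\delta^{-1}\bar\delta)$ satisfies $I+\Gamma\Gamma^H=2\delta^{-2}$. Apply Rule 2, and then Lemma \ref{lem:two} with identity scale and $V=(B,U)$. This gives
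\begin{align}
\I(\ob H|B,V_i)&\ge\I(\ob A|B,V_i)-\sigma-o(1)\nonumber\\
&\ge N\,\I(\ob{g'}|B,\ob A,V_i)-\rho_{i+1}(A|B,U)-\sigma-o(1).\label{c8}
\end{align}
Since $\I(Z|V_i)=\I(F|V_i)-\I(F|Z,V_i)$, the bounds \eqref{c1}, \eqref{c7} and \eqref{c8} imply
\[
\I(Z|V_i)\le N\big[\I(\ob{g'}|V_i)-\I(\ob{g'}|B,\ob A,V_i)\big]+\rho_{i+1}(A|B,U)+\sigma+\kappa\Lambda\varepsilon .
\]
Sum this over $0\le i<\Delta$. By \eqref{sym} and \eqref{c5}, the brackets sum to
\[
\I(S_\Delta|U)-\I(S_\Delta|B,\ob A,U)\le\I(B,\ob A|U)\le\kappa\Lambda N .
\]
The terms $\rho_{i+1}$ sum to at most $\D(A|X,B,U)=\D(A|X,\delta,H^0)$, which is at most $\kappa\varepsilon\Delta$ by \eqref{s3}. Each left side is at least $\I(Z|U,S_\Delta)$ by Rule 1. Dividing by $\Delta$ and using $N^2/\Delta\le\varepsilon$ and \eqref{s1}, we obtain
\[
\I(Z|U,S_\Delta)\le\sigma+\kappa\Lambda\varepsilon\le\bar\rho+\kappa\Lambda\varepsilon,
\]
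which is \eqref{key}. \hfill$\square$

\end{document}
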